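# The ε-Subdifferential of the Lower Semicontinuous Hull without Joint Continuity of the Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Volle expressed the ε-subdifferential of the lower semicontinuous hull of an arbitrary function $h$ as an outer limit of approximate subdifferentials of $h$, assuming that the coupling is jointly continuous. We replace this assumption by a weaker bound on the coupling relative to $h$ and $h^*$. For a normed space whose dual carries a locally convex topology between the weak\* and norm topologies, the formula holds for all functions if and only if this bound does. In the same setting, for a Banach space, we characterize the closed convex sets $C$ such that the formula holds for every function with domain $C$. For the weak\* topology and $1\le p<\infty$, the positive cone of $\ell_p$ is such a set although its interior is empty, while that of $L_p[0,1]$ is not. Finally, the dual of every infinite-dimensional Banach space carries a translation-invariant topology, not claimed to be linear, for which the coupling is nowhere continuous and the formula holds for all functions. Under the continuum hypothesis the dual of $c_0$ carries a locally convex one.

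**Key words:** *approximate subdifferential, lower semicontinuous hull, Kuratowski-Painlevé outer limit, weak\* topology, closed graph*

**Mathematics Subject Classification:** *49J52, 46N10, 47H05, 90C26*

## 1 Preliminary Notions

Let $X$ and $Y$ be real vector spaces in separating duality. They carry topologies $\tau$ and $\nu$, not necessarily linear, finer than $\sigma(X,Y)$ and $\sigma(Y,X)$. For $h:X\to\overline{\mathbb R}$ we write $\operatorname{dom}h=\{h<+\infty\}$, $h^*$ for the conjugate on $Y$, $h^{**}$ for the biconjugate on $X$, and $\overline h$ for the $\tau$-l.s.c. hull. Then $h^{**}\le\overline h\le h$, and these three functions have the same conjugate. Multivalued mappings are identified with their graphs. For $\epsilon\ge0$,

$$\partial_\epsilon h=\{(x,y): h(x)\in\mathbb R,\ h(x)+h^*(y)\le\langle x,y\rangle+\epsilon\},\qquad \partial h=\partial_0h.$$

We study the outer limit

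$$L_\epsilon h=\tau\times\nu\text{-}\limsup_{\alpha\to\epsilon_+}\partial_\alpha h=\bigcap_{\alpha>\epsilon}\operatorname{cl}_{\tau\times\nu}\partial_\alpha h .$$

Volle [9, Theorem 2.2] proved that, when the coupling is $\tau\times\nu$-continuous, every $h$ satisfies

$$\partial_\epsilon\overline h=L_\epsilon h. \tag{V}$$

We say that (V) *holds at* $(x,y)$ if this point lies in both sides or in neither. If $h^*$ is not proper, both sides are empty.

The inclusion $\partial_\epsilon\overline h\subset L_\epsilon h$ is always true. Indeed, if $y\in\partial_\epsilon\overline h(x)$ and $\alpha>\epsilon$, every neighbourhood of $x$ contains a point $u$ with $h(u)-\langle u,y\rangle<\alpha-h^*(y)$, and then $y\in\partial_\alpha h(u)$.

From Section 3 on, $X$ is a normed space with closed unit ball $B$, $\tau$ is the norm topology and $Y=X^*$. We denote by $\sigma_D$ and $\iota_D$ the support and indicator functions of $D\subset X$, and by $\Gamma_0(X)$ the set of proper l.s.c. convex functions.

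The topology $\nu$ will then be *admissible*, in the following sense. There is a convex cone $Q$ of norm-continuous sublinear functions $q:X^*\to[0,\infty)$, containing every $|\langle x,\cdot\rangle|$ with $x\in X$, such that the sets

$$\{v:q(v-y)<1\},\qquad q\in Q,$$

form a neighbourhood base at each $y$. Every such cone defines a topology, which is invariant under translations and positive dilations.

All locally convex topologies between the weak\* topology $w^*$ and the norm topology are admissible. For $w^*$ we take the cone generated by the functions $|\langle x,\cdot\rangle|$. For the bounded weak\* topology $bw^*$ on the dual of a Banach space, we take the functions $\sigma_K$ with $K$ compact and $0\in K$.

An admissible $\nu$ differs from the norm topology exactly when no $q\in Q$ satisfies $q\ge\|\cdot\|$. In that case every nonempty $\nu$-open set is unbounded. Since $\sup_{u\in x+\delta B}\langle u,v\rangle=\langle x,v\rangle+\delta\|v\|$, the coupling is then unbounded on every nonempty open subset of $X\times X^*$. So [9, Theorem 2.2] applies to no admissible topology other than the norm topology.

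## 2 The ε-subdifferential of τ-cl h under a Relative Bound

Let $h^*$ be proper and write $r^+=\max(r,0)$. We measure the discontinuity of the coupling against the size of $h$ and $h^*$ by setting

$$\rho_h(x,y)=\limsup_{(u,v)\to(x,y)}\frac{\langle u-x,v-y\rangle^+}{1+h(u)^++h^*(v)^+}. \tag{2.1}$$

The quotient is taken to be $0$ when its denominator is infinite.

**Lemma 2.1.** *If $\rho_h(x,y)=0$ and $(x,y)\in L_\epsilon h$, then $y\in\partial_\epsilon\overline h(x)$.*

*Proof.* Take a net $(u_i,v_i)\to(x,y)$ with $v_i\in\partial_{\alpha_i}h(u_i)$ and $\alpha_i\to\epsilon$. Put $a_i=h(u_i)$ and $b_i=h^*(v_i)$. Both $h$ and $h^*$ have continuous affine minorants, so eventually $a_i,b_i\ge-M$ for some $M\ge 0$. Separate continuity of the coupling gives

$$\langle u_i,v_i\rangle=\langle x,y\rangle+\langle u_i-x,v_i-y\rangle+o(1).$$

Since $\rho_h(x,y)=0$, it follows that

$$a_i+b_i\le\langle x,y\rangle+\epsilon+o(1)\,(1+a_i^++b_i^+).$$

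Eventually $a_i^++b_i^+\le a_i+b_i+2M$. Hence $a_i^++b_i^+$ is eventually bounded, and the last term tends to $0$. As $h^*$ is $\nu$-l.s.c.,

$$\overline h(x)+h^*(y)\le\liminf a_i+\liminf b_i\le\langle x,y\rangle+\epsilon ,$$

and both terms on the left are finite. □

Together with the inclusion noted in Section 1, this gives

**Theorem 2.2.** *Let $\tau$ and $\nu$ be any topologies finer than the weak topologies, and let $h^*$ be proper. If $\rho_h(x,y)=0$, then (V) holds at $(x,y)$ for every $\epsilon\ge0$. In particular, if $\rho_h(x,\cdot)\equiv0$, then*

$$\partial_\epsilon\overline h(x)=\nu\text{-}\limsup_{\alpha\to\epsilon_+,\ u\to x}\partial_\alpha h(u).$$

**Remark 2.3.** For a jointly continuous coupling the numerator in (2.1) tends to $0$. Theorem 2.2 therefore contains Volle's theorem.

**Remark 2.4.** Let $X$ be a Banach space, $\tau$ the norm topology and $\nu=w^*$. Suppose that $h^*$ is proper and $\operatorname{dom}h^{**}$ has an interior point $z$. Then $h^{**}\le M$ on a ball $z+rB$, so

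$$r\|v\|\le h^*(v)+M-\langle z,v\rangle.$$

The quotient in (2.1) is thus $O(\|u-x\|)$, and $\rho_h\equiv0$. This estimate is not new. It underlies the theorem of Voisei [8], reproved by Borwein and Yao [3, Corollary 3.4], that a maximal monotone operator whose domain has nonempty interior has a norm$\times w^*$ closed graph.

Some hypothesis is needed. Borwein, Fitzpatrick and Girgensohn [2] constructed, on every infinite-dimensional Banach space, a function in $\Gamma_0(X)$ whose subdifferential is not norm$\times bw^*$ closed. These are the closest earlier results known to us. Formulas in which $\overline h$ is replaced by the closed convex hull, as in [5], concern a different question.

## 3 Necessity of the Relative Bound in Normed Spaces

Let $X$ be normed and $\nu$ admissible. If $h^*$ is proper and $y\in\operatorname{dom}h^*$, set

$$h_{x,y}(u)=h(x+u)-\langle x+u,y\rangle+h^*(y)\ge0 .$$

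Then $h_{x,y}^*(v)=h^*(y+v)-\langle x,v\rangle-h^*(y)$. Passing to $h_{x,y}$ translates both sides of (V) by $-(x,y)$. Moreover, $\rho_{h_{x,y}}(0,0)=0$ if and only if $\rho_h(x,y)=0$, because the denominators in (2.1) are locally comparable. So we work at the origin with a function $h:X\to[0,+\infty]$, $h\not\equiv+\infty$.

A *deformation* of $h$ is a function

$$k=h\circ\Phi+b,\qquad \Phi u=\varphi(\|u\|)\,u,$$

where $b:X\to\mathbb R$ is bounded and $\varphi:[0,\infty)\to[1,\infty)$ is continuous, nondecreasing and bounded, with $\varphi(0)=1$. The map $\Phi$ is a homeomorphism of $X$ fixing $0$, and $k^*$ is proper.

**Lemma 3.1.** *If $\rho_h(0,0)=0$, then $\rho_k(0,0)=0$ for every deformation $k$ of $h$.*

*Proof.* Let $c=\sup\varphi$ and $M=\sup|b|$. Since $h\ge0$ and $\varphi\le c$,

$$\langle\Phi u,v/c\rangle-h(\Phi u)\le\frac{\varphi(\|u\|)}{c}\big(\langle u,v\rangle-h(\Phi u)\big)\le k^*(v)^++M.$$

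As $\Phi$ is onto, $h^*(v/c)^+\le k^*(v)^++M$. We also have $h(\Phi u)\le k(u)^++M$ and $\langle u,v\rangle^+\le c\langle\Phi u,v/c\rangle^+$. Hence $\rho_k(0,0)\le c(1+2M)\rho_h(0,0)$. □

**Lemma 3.2.** *If $\rho_h(0,0)>0$ and $\epsilon\ge0$, some deformation $k$ of $h$ satisfies $(0,0)\in L_0k$ and $0\notin\partial_\epsilon\overline k(0)$.*

*Proof.* Put

$$E(u,v)=\epsilon+2+h(u)+h^*(v)^+,\qquad\theta=\limsup_{(u,v)\to(0,0)}\frac{\langle u,v\rangle^+}{E(u,v)} .$$

Fenchel's inequality gives $\langle u,v\rangle\le E(u,v)$ everywhere, so $0<\theta\le1$. Let $\kappa_n=1+1/n$ for $n\ge1$. Choose $\delta_n$ strictly decreasing to $0$, and $q_1\le q_2\le\cdots$ in $Q$, such that

$$\langle u,v\rangle\le\theta\kappa_nE(u,v)\quad\text{whenever }\|u\|\le\delta_n\text{ and }q_n(v)<1. \tag{3.1}$$

Set $c=4/\theta$ and $r_n=\delta_n/c$. Define $\varphi(0)=1$, $\varphi(r_{n+1})=\kappa_n^2$ and $\varphi=c$ on $[r_1,\infty)$, and interpolate affinely. Since $\theta>0$, there is $w\ne0$ with $h(\Phi w)<+\infty$. Let

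$$k=h\circ\Phi\ \text{ on }X\setminus\{w\},\qquad k(w)=-\epsilon-1.$$

This is a deformation of $h$. We have $\overline k(0)\ge0$ and $k^*(0)=\epsilon+1$, so $0\notin\partial_\epsilon\overline k(0)$.

Fix $n$ and $q\in Q$, and put $\lambda=\kappa_n/\theta\le c$. We claim that

$$\langle u,\lambda v\rangle\le E(\Phi u,v)\quad\text{whenever }\|u\|\ge r_{n+1}\text{ and }q_n(v)<1. \tag{3.2}$$

If $\|u\|\ge r_1$, the left side equals $(\lambda/c)\langle\Phi u,v\rangle$, and Fenchel's inequality applies. Otherwise $r_{m+1}\le\|u\|<r_m$ for some $m\le n$. Then $\|\Phi u\|\le\delta_m$ and $\varphi(\|u\|)\ge\kappa_m^2$. By (3.1), the left side is at most $(\kappa_n/\kappa_m)E(\Phi u,v)\le E(\Phi u,v)$. This proves (3.2).

Since $\lambda\theta>1$ and $\varphi(r)\to1$ as $r\to0$, the definition of $\theta$ provides $(u_0,v)$ with

$$q_n(v)<1,\quad q(\lambda v)<1,\quad\langle w,\lambda v\rangle<1,\quad\langle u_0,\lambda v\rangle>E(\Phi u_0,v).$$

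Consider the function $\langle\cdot,\lambda v\rangle-k$. At $u_0$ it exceeds the finite number $\epsilon+2+h^*(v)^+$. It does not exceed this number at $w$, nor, by (3.2), at any other point of norm at least $r_{n+1}$. Its supremum is therefore its supremum over $\{\|u\|<r_{n+1}\}$, which is finite because $k$ is bounded below.

Hence $\lambda v\in\partial_{1/n}k(u)$ for some $u$ with $\|u\|<r_{n+1}$, and $q(\lambda v)<1$. As $n$ and $q$ are arbitrary, $(0,0)\in L_0k$. □

Since $L_0k\subset L_\epsilon k$, the two lemmas and Theorem 2.2 yield

**Theorem 3.3.** *Let $X$ be normed, $\nu$ admissible, $h^*$ proper, $x\in X$, $y\in\operatorname{dom}h^*$ and $\epsilon\ge0$. Then $\rho_h(x,y)=0$ if and only if (V) holds at $(0,0)$ for every deformation of $h_{x,y}$.*

**Corollary 3.4.** *Let $X$ be normed, $\nu$ admissible and $\epsilon\ge0$. Then (V) holds for every $h:X\to\overline{\mathbb R}$ if and only if $\rho_h\equiv0$ for every $h$ with proper conjugate.*

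*Proof.* Sufficiency is Theorem 2.2. Suppose $\rho_h(x,y)>0$, and let $g=h+\iota_{x+B}$. Then $g^*$ is finite everywhere, $g^*\le h^*$, and $g=h$ near $x$. So $\rho_g(x,y)>0$, and Theorem 3.3 gives a function violating (V). □

**Remark 3.5.** We do not assert that $\rho_h(x,y)=0$ is necessary for (V) to hold for one isolated function. Theorem 3.3 says that, for $y\in\operatorname{dom}h^*$, it is the exact condition for (V) to survive deformations.

## 4 Functions with a Prescribed Closed Convex Domain

Let $X$ be a Banach space, $\nu$ an admissible topology, $C\subset X$ a closed convex set and $x\in C$. For $0<\delta\le1$ put

$$C_\delta=(C-x)\cap\delta B,\qquad p_\delta=\sigma_{C_\delta}\ge0.$$

We say that $C$ has *property (A) at $x$* if

$$\forall\eta>0\quad\exists\delta\in(0,1],\ \exists q\in Q:\qquad p_\delta\le\eta\,p_1+q. \tag{A}$$

For $\nu=w^*$, the separation theorem turns this into a geometric condition: for every $\eta>0$ there are $\delta$ and a finite-dimensional subspace $F$ such that

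$$C_\delta\subset\eta\,C_1+F. \tag{4.1}$$

Here we use that $F$ can be replaced by $F\cap(1+\eta)B$, which lies in a finite sum of segments $[-x_j,x_j]$. Property (A) for $w^*$ implies it for every admissible topology.

**Lemma 4.1.** *Assume (A) at $x$. Let $h^*$ be proper, $C\subset\operatorname{dom}h^{**}$, $y\in X^*$ and $\eta>0$. Then for all $(u,v)$ near $(x,y)$ with $u\in C$,*

$$\langle u-x,v-y\rangle\le\eta\,(1+h^*(v)^+).$$

*Proof.* The function $h^{**}$ is finite and l.s.c. on the complete metric space $D=x+C_1$. By Baire's theorem there are $z\in D$, $s\in(0,1)$ and $M$ such that $h^{**}\le M$ on $D\cap(z+2sB)$. This set contains $z'+sC_1$, where $z'=(1-s)z+sx$. Therefore

$$h^*(v)\ge\langle z',v\rangle+s\,p_1(v)-M .$$

Also $p_1(v-y)\le p_1(v)+\|y\|$. So there is $L>0$ such that $p_1(v-y)\le L(1+h^*(v)^+)$ for $v$ near $y$. Apply (A) with $\eta/(2L)$ in place of $\eta$, and require in addition $\|u-x\|\le\delta$ and $q(v-y)<\eta/2$. □

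**Lemma 4.2.** *If (A) fails at $x$, there is $f\in\Gamma_0(X)$ with $\operatorname{dom}f=C$ such that $(x,0)\in\operatorname{cl}_{\tau\times\nu}\partial f$ and $0\notin\partial f(x)$.*

*Proof.* We may assume $x=0$. Let $\theta$ be the infimum of the $\eta>0$ for which the inequality in (A) holds with some $\delta$ and $q$. Then $0<\theta\le1$. Starting with $\delta_0=1$ and $q_0=0$, choose strictly decreasing $\delta_n\le2^{-n}$ and $q_n\in Q$ such that

$$p_{\delta_n}\le(\theta+2^{-n})p_1+q_n. \tag{4.2}$$

Since (A) fails, $C\neq\{0\}$, and we can pick $w\in C$ with $0<\|w\|\le\theta/2$. Define $h(0)=0$, $h(w)=-\|w\|$, and at all other points

$$h(u)=\begin{cases}2^{-n}&\text{if }u\in C_{\delta_n}\setminus C_{\delta_{n+1}},\\ \|u\|&\text{if }u\in C\setminus C_1,\\ +\infty&\text{if }u\notin C.\end{cases}$$

Thus $h(u)\ge\|u\|$ for $u\ne w$. Take $z\in X^*$ with $\|z\|=1$ and $\langle w,z\rangle=-\|w\|$. Then $f=h^{**}$ satisfies

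$$\langle\cdot,z\rangle+\iota_C\le f\le h.$$

Hence $f\in\Gamma_0(X)$, $\operatorname{dom}f=C$ and $f(w)<0=f(0)$. In particular $0\notin\partial f(0)$.

Fix $q\in Q$ and $n$ with $2^{-n}<\theta$, and set

$$q'=q+2^n(q_0+\dots+q_n)+(2/\theta)|\langle w,\cdot\rangle|\in Q.$$

By the definition of $\theta$, some $v$ satisfies

$$p_{\delta_n}(v)>(\theta-2^{-n})p_1(v)+q'(v).$$

Since $p_1(v)\ge p_{\delta_n}(v)>0$, we may normalize so that $p_1(v)=1$. Then $q'(v)<1$, and some $u\in C_{\delta_n}$ has $\langle u,v\rangle>\theta-2^{-n}$. By (4.2), $p_{\delta_m}(v)\le\theta+2^{-m}+2^{-n}$ for all $m\le n$.

We now bound $\langle\cdot,v\rangle-h$ from above. At $w$ it is at most $\theta$. Away from $w$ it is at most:

- $\theta+2^{-n}$ on $C_{\delta_m}\setminus C_{\delta_{m+1}}$, for $m<n$;
- $\theta+2^{1-n}$ on $C_{\delta_n}$;
- $0$ on $C\setminus C_1$, because $u'/\|u'\|\in C_1$ for each $u'$ in that set.

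So $f^*(v)=h^*(v)\le\theta+2^{1-n}$. As $f(u)\le2^{-n}$, we obtain $v\in\partial_{2^{2-n}}f(u)$.

The Brøndsted-Rockafellar theorem [4] states that, for $f\in\Gamma_0(X)$ on a Banach space, each point of $\partial_\beta f$ is within $\sqrt\beta$, in each coordinate, of a point of $\partial f$. We have $\|u\|\le2^{-n}$ and $q(v)<1$, and $q$ is Lipschitz. So for large $n$ we find $(u',v')\in\partial f$ with $\|u'\|$ arbitrarily small and $q(v')<2$. Since $q\in Q$ is arbitrary, $(0,0)\in\operatorname{cl}_{\tau\times\nu}\partial f$. □

We can now describe all the closed convex domains on which Volle's formula is guaranteed.

**Theorem 4.3.** *Let $X$ be a Banach space, $\nu$ admissible, $C$ closed and convex, and $x\in C$. The following are equivalent.*

(i) *$C$ has property (A) at $x$.*

(ii) *For every $\epsilon\ge0$ and every $h:X\to\overline{\mathbb R}$ with $\operatorname{dom}h\subset C\subset\operatorname{dom}h^{**}$, in particular whenever $\operatorname{dom}h=C$,*

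$$\partial_\epsilon\overline h(x)=\nu\text{-}\limsup_{\alpha\to\epsilon_+,\ u\to x}\partial_\alpha h(u).$$

(iii) *$\partial f(x)=\nu\text{-}\limsup_{u\to x}\partial f(u)$ for every $f\in\Gamma_0(X)$ with $\operatorname{dom}f=C$.*

*Proof.* Assume (i), and let $h$ be as in (ii) with $h^*$ proper. Lemma 4.1 gives $\rho_h(x,\cdot)\equiv0$, so (ii) follows from Theorem 2.2. Next, (ii) implies (iii) because $\partial f\subset\operatorname{cl}\partial f\subset L_0f$. Finally, (iii) implies (i) by Lemma 4.2. □

At points outside $C$ both sides in (ii) are empty. Hence (V) holds for all functions with domain $C$ exactly when $C$ has (A) at each of its points. This condition can be decided in standard cases.

**Corollary 4.4.** *Let $X$ be a Banach space and $\nu=w^*$.*

(a) *If $(e_n)_{n\ge1}$ is a Schauder basis of $X$, the cone $C$ of vectors with nonnegative coordinates has (A) at every point. This cone has dense span and empty interior.*

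(b) *For $1\le p<\infty$, the positive cone of $L_p[0,1]$ fails (A) at every $x\ne0$, even for $\nu=bw^*$.*

(c) *A nonempty compact convex set has (A) at every point if and only if it is finite-dimensional.*

(d) *A nonempty closed convex set $C=-C$ has (A) at every point if and only if its span is closed.*

*Proof.* (a) Let $P_N$ be the basis projections, $R_N=I-P_N$ and $L=\sup_N\|R_N\|\ge1$. Given $x\in C$ and $\eta\in(0,1]$, choose $N$ with $\|R_Nx\|\le\eta/2$, and let $\delta=\eta/(2L)$. If $u\in C$ and $\|u-x\|\le\delta$, then

$$R_Nu\in\eta(C\cap B)\subset\eta C_1,$$

where the inclusion holds because $x+C\subset C$. Since $u-x=R_Nu+(P_Nu-x)$, we get (4.1) with $F=P_NX+\mathbb Rx$.

The span of $C$ contains the basis. The interior is empty because the terms of a basis expansion tend to $0$, so an arbitrarily small change makes one coordinate negative.

(b) Given $\delta$, take $t\in(0,1/2]$ with $t^{1/p}\|x\|<\delta$. Put

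$$A_n=\bigcup_{0\le j<n}\Big[\frac jn,\frac{j+t}n\Big],\qquad v_n=1-t^{-1}1_{A_n}.$$

We have $\int_{A_n}g\to t\int g$ for every $g\in L_1$. So $(v_n)$ is bounded and weak\* null, and hence $bw^*$-null. Also $-x1_{A_n}\in C_\delta$ for large $n$, whence

$$\liminf p_\delta(v_n)\ge(1-t)\int x\ge\frac12\int x.$$

Every $w\in C_1$ satisfies $w\ge-x$ and $\int w\le1$, so $\limsup p_1(v_n)\le1+\int x$. Property (A) would give $\frac12\int x\le\eta\,(1+\int x)$ for all $\eta>0$, which is false.

(c) We may assume $0\in C$. Apply (4.1) with $\eta=1/2$ at each point, using $C_1\subset C-x$, and take a finite subcover. This gives $C\subset\frac12C+F$ with $F$ finite-dimensional. By iteration $C\subset2^{-n}C+F$ for all $n$, so $C\subset F$. The converse is immediate.

(d) Let $S$ be the span of $C$. Suppose first that $S$ is closed. By Baire's theorem $C$ has nonempty interior in $S$. So for each $x\in C$, the set $C_1$ contains some $z+r(B\cap S)$, and then $C_\delta\subset(\delta/r)C_1+\mathbb Rz$.

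Conversely, suppose that $C_\delta\subset\frac14C_1+F$ at $x=0$. We may replace $F$ by $F\cap S$. The gauge $|\cdot|$ of $C_1$ is a complete norm on $S$ that dominates $\|\cdot\|$. Choose finitely many functionals $\ell_j$ of norm one on $(S,|\cdot|)$ with $\max_j|\ell_j(e)|\ge|e|/2$ for $e\in F$, and let $G=\bigcap_j\ker\ell_j$. If $g\in G$, $|g|=1$ and $e\in F$, then

$$|g-e|\ge\max(|e|/2,\,1-|e|)\ge1/3.$$

So $g\in C_1\setminus C_\delta$, that is, $\|g\|>\delta$. The two norms are therefore equivalent on $G$, and $G$ is closed in $X$. Since $G$ has finite codimension in $S$, the space $S$ is closed too. □

**Remark 4.5.** Part (a) covers the positive cones of $c_0$ and of $\ell_p$, $1\le p<\infty$. There the interiority hypothesis of [3, 8] fails, even relative to the closed affine hull. Part (d) shows that relative interiority is necessary for symmetric domains.

Lemma 4.2 prescribes the domain of the counterexample, which the construction in [2] does not. By (c), for $\nu=w^*$ any infinite-dimensional compact convex set can serve. As in [2], one extra piece of the function prevents the limit point from being a minimizer.

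**Remark 4.6.** Lemma 4.1 also applies to monotone operators. *If $C$ has (A) at every point, every maximal monotone $T:X\rightrightarrows X^*$ with domain $C$ has a $\tau\times\nu$-closed graph.*

Indeed, let $(u_i,v_i)\in T$ converge to $(x,y)$, with $\|u_i-x\|\le1$. Following an idea of Borwein and Fitzpatrick [1], put

$$h=\iota_C+\sup_i\langle\cdot-u_i,v_i\rangle.$$

By monotonicity $h$ is finite on $C$, so $h\in\Gamma_0(X)$. With $t_i=\langle u_i-x,v_i-y\rangle$ we have $h^*(v_i)\le\langle u_i,v_i\rangle=t_i+\langle x,y\rangle+o(1)$. For each $\eta>0$, Lemma 4.1 gives eventually $t_i\le\eta(2+|\langle x,y\rangle|+t_i^+)$. Hence $\limsup t_i\le0$. For $(a,b)\in T$,

$$0\le\langle u_i-a,v_i-b\rangle=t_i+\langle x-a,y-b\rangle+o(1).$$

Thus $\langle x-a,y-b\rangle\ge0$, and $(x,y)\in T$ by maximality.

## 5 Discontinuous Couplings for Which the Formula Always Holds

The condition in Corollary 3.4 is strictly weaker than joint continuity. To see this we use a dichotomy.

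**Lemma 5.1.** *Let $X$ be normed and $\nu$ admissible. Suppose that for every bounded $D\subset X$ containing $0$ there are $q\in Q$ and $L\ge0$ such that*

$$\sigma_D\le q\qquad\text{or}\qquad\|\cdot\|\le L\sigma_D+q. \tag{5.1}$$

*Then $\rho_h\equiv0$ whenever $h^*$ is proper.*

*Proof.* Fix $(x,y)$. Let $f=h^{**}$, take $z\in\operatorname{dom}h$, and put

$$D=\{w\in B:f(z+w)\le f(z)+1\}.$$

Suppose $\sigma_D\le q$. For $u\in\operatorname{dom}h$ let $t=1+\|u-z\|+(h(u)-f(z))^+$. Convexity of $f$ gives $(u-z)/t\in D$, so

$$\langle u-x,v-y\rangle\le t\,q(v-y)+\langle z-x,v-y\rangle .$$

For $u$ near $x$, $t$ is at most a constant times $1+h(u)^+$. Hence $\rho_h(x,y)=0$.

Suppose instead that $\|\cdot\|\le L\sigma_D+q$. We have $\sigma_D(v)\le h^*(v)-\langle z,v\rangle+f(z)+1$ and $\sigma_D(v-y)\le\sigma_D(v)+\|y\|$. So for $v$ near $y$, $\|v-y\|$ is at most a constant times $1+h^*(v)^+$. The quotient in (2.1) is then $O(\|u-x\|)$. □

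**Theorem 5.2.** *Let $X$ be an infinite-dimensional Banach space. There is an admissible topology $\nu$ on $X^*$, finer than $bw^*$, such that the coupling is unbounded on every nonempty open subset of $X\times X^*$, and yet (V) holds for every $h:X\to\overline{\mathbb R}$ and every $\epsilon\ge0$.*

*Proof.* Consider the convex cones of norm-continuous nonnegative sublinear functions on $X^*$ that contain the cone defining $bw^*$ and have no member dominating the norm. The cone defining $bw^*$ is one of them, since $B$ is not compact. The union of a chain of such cones is again one. By Zorn's lemma there is a maximal one, $Q$.

Let $D\ni0$ be bounded. If $\sigma_D\notin Q$, then by maximality some $L\sigma_D+q$ with $q\in Q$ dominates the norm. So (5.1) holds, and (V) follows from Lemma 5.1 and Theorem 2.2. The assertion about the coupling follows from the end of Section 1. □

In this topology the map $v\mapsto-v$ need not be continuous. To obtain a locally convex example we take $X=c_0$ and $X^*=\ell_1$.

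A *block sequence* is a sequence $Z=(z_n)$ of unit vectors of $\ell_1$ with finite, successive supports. Let $[Z]_N$ be the linear span of the $z_n$ with $n\ge N$. Write $Z'\preceq Z$ if all but finitely many terms of $Z'$ lie in $[Z]_1$. In that case each $[Z]_N$ contains some $[Z']_{N'}$. So $\preceq$ is transitive, and a diagonal choice gives a lower bound for every countable chain.

We use the combinatorial form of Rosenthal's $\ell_1$ theorem [7]. A uniformly bounded sequence of real functions on a set, with no pointwise convergent subsequence, has a subsequence $(g_n)$ with the following property. There are reals $s<t$ such that, for all disjoint finite sets $I$ and $J$, some point satisfies $g_n<s$ for $n\in I$ and $g_n>t$ for $n\in J$.

**Lemma 5.3.** *Let $D\subset c_0$ be bounded with $0\in D$. Put $p=\sigma_D$ and $\tilde p=\sigma_{D\cup-D}$. For every block sequence $Z$ there is $Z'\preceq Z$ such that either $\tilde p(z_n')\to0$, or $p\ge r\|\cdot\|$ on $[Z']_1$ for some $r>0$.*

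*Proof.* If $\tilde p$ has infimum $0$ on the unit sphere of every $[Z]_N$, choosing successive blocks gives the first alternative.

Otherwise $\tilde p\ge c\|\cdot\|$ on some $[Z]_N$, with $c>0$. Let $K$ be the weak\* closure of $D$ in $\ell_\infty$. It is compact, $p(v)=\max_K\langle\cdot,v\rangle$, and $\tilde p$ is the supremum norm on $K$. So $(z_n)_{n\ge N}$ is equivalent in $C(K)$ to the unit basis of $\ell_1$. No subsequence converges pointwise on $K$, since by dominated convergence it would be weakly Cauchy.

Take $(g_n)$, $s$ and $t$ from Rosenthal's theorem, and put $z_n'=(g_{2n}-g_{2n+1})/2$. Given finitely many reals $\lambda_n$, some point of $K$ makes $\lambda_nz_n'\ge|\lambda_n|(t-s)/2$ for all these $n$. Hence $p\ge\frac{t-s}2\|\cdot\|$ on $[Z']_1$. □

**Theorem 5.4.** *Assume the continuum hypothesis. For $X=c_0$, the topology in Theorem 5.2 can be chosen locally convex.*

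*Proof.* The functions $\sigma_D$, with $D\ni0$ bounded, are continuous on a separable space. They can therefore be listed as $(p_\xi)_{\xi<\omega_1}$. By transfinite induction, choose a $\preceq$-decreasing family $(Z_\xi)$ such that $Z_\xi$ satisfies the conclusion of Lemma 5.3 for $p_\xi$.

The subspaces $[Z_\xi]_N$ form a filter base $\mathcal F$. Let $Q$ consist of the norm-continuous seminorms $q$ on $\ell_1$ such that

$$\inf_{G\in\mathcal F}\ \sup\{q(v):v\in G,\ \|v\|\le1\}=0 .$$

This is a convex cone, and no member dominates the norm. It contains $\sigma_{K\cup-K}$ for every nonempty compact $K\subset c_0$, because coordinates tend to $0$ uniformly on $K$.

It remains to check (5.1) for each $p_\xi$. In the first alternative of Lemma 5.3, the supremum of $\tilde p_\xi$ on the unit ball of $[Z_\xi]_N$ tends to $0$ as $N\to\infty$. So $p_\xi\le\tilde p_\xi\in Q$. In the second alternative, $d=\operatorname{dist}(\cdot,[Z_\xi]_1)$ belongs to $Q$, and

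$$r\|\cdot\|\le p_\xi+(r+R)\,d,$$

where $R$ is a Lipschitz constant of $p_\xi$. We conclude as in Theorem 5.2. □

**Remark 5.5.** We do not know whether the continuum hypothesis can be removed from Theorem 5.4.

## 6 The Hiriart-Urruty and Phelps Formula at Nearby Points

Let $X$ be a Banach space and let $\phi,\psi\in\Gamma_0(X)$. For $x\in\operatorname{dom}\phi\cap\operatorname{dom}\psi$, Hiriart-Urruty and Phelps [6] proved that

$$\partial(\phi+\psi)(x)=\bigcap_{\alpha>0}w^*\text{-}\operatorname{cl}\big(\partial_\alpha\phi(x)+\partial_\alpha\psi(x)\big). \tag{6.1}$$

Volle [9, Corollary 4.1] showed that the base point may be allowed to move when the coupling is jointly continuous. In infinite dimension this excludes the pair formed by the norm and weak\* topologies. For that pair, Theorem 4.3 gives the exact condition on a closed common domain.

**Corollary 6.1.** *Let $X$ be a Banach space, $C\subset X$ closed and convex, and $x\in C$. The formula*

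$$\partial(\phi+\psi)(x)=w^*\text{-}\limsup_{\alpha\to0_+,\ u\to x}\big(\partial_\alpha\phi(u)+\partial_\alpha\psi(u)\big)$$

*holds for all $\phi,\psi\in\Gamma_0(X)$ with $\operatorname{dom}\phi\cap\operatorname{dom}\psi=C$ if and only if $C$ has (A) at $x$ for $w^*$.*

*Proof.* The inclusion $\subset$ follows from (6.1). Under (A), the reverse inclusion follows from Theorem 4.3(ii) and the inclusion $\partial_\alpha\phi(u)+\partial_\alpha\psi(u)\subset\partial_{2\alpha}(\phi+\psi)(u)$. If (A) fails, take $\psi=0$ and let $\phi$ be the function of Lemma 4.2. □

**Remark 6.2.** The formula of [9, Theorem 3.2] for the l.s.c. hull of an infimal convolution $h=f\,\Box\,g$ extends in the same way. Its proof uses only (V) and [9, Lemma 3.1], and that lemma involves no topology. In the setting of Section 2, the formula therefore holds at $x$ whenever $h^*$ is proper and $\rho_h(x,\cdot)\equiv0$.
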